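# Identifying Dependent Components When Their Dependencies Change Across Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear mixtures of dependent components in which both the amplitudes and the correlation matrix of the components change from one domain to the next. Existing identifiability results keep the dependence fixed, restrict it through a causal model, or constrain the mixing matrix. We assume only that, across the population of domains, the amplitudes have a density and are independent of the correlations. We then determine every case in which the mixing matrix is not identifiable. The ambiguities are orthogonal transformations of blocks whose normalized covariance is Wishart, and sum–difference transformations of pairs that follow a Dirichlet law. These two families play the role that the Gaussian plays in independent component analysis. In particular, log-normal amplitudes identify the components whatever the distribution of the correlations. If the correlation matrices stay away from singularity, we show that a product support can replace independence. We also give a consistent estimator based on domain-wise covariances.

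## 1 Introduction

Many measurements are linear mixtures of latent components, and the dependencies between the components are often the object of study. In neuroimaging, for example, the components are brain networks, their correlations are the functional connectivity, and a cohort is collected to learn how connectivity differs between people. Such comparisons require identifiable components. Independent component analysis (ICA) provides them (Comon, 1994), but it sets every correlation to zero.

Xu et al. (2026) show that multiple domains, such as subjects, can identify components with arbitrary dependencies. In their model each domain rescales the components, and the correlation matrix is the same in all domains. Their proof rests on this invariance. When they perturb the correlations across domains, their mean correlation coefficient falls from 1.00 to as low as 0.52, and they leave identifiability in that setting open. Monti and Hyvärinen (2018) allow subject-specific connectivity, but require a nonnegative mixing matrix with orthonormal columns.

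We ask whether an *arbitrary mixing matrix* can be identified when *each domain has its own unknown correlation matrix*. Some assumption is necessary, because any mixing matrix with the right column space fits any collection of covariances. We assume that amplitudes and correlations vary independently across domains. This is a standard way of modeling random covariance matrices (Barnard et al., 2000). It also matches neuroimaging models that give amplitudes and couplings separate parameters (Harrison et al., 2020), and evidence that the two can fluctuate separately (Huang et al., 2025).

Our contributions are as follows:

- We classify all alternative mixing matrices under this assumption (Thm. 3.2). No regularity is required of the amplitude density, and no condition is placed on the law of the correlation matrix. For independent amplitudes, the ICA condition "at most one Gaussian" becomes "at most one gamma" (Cor. 3.3).
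- We prove identifiability when amplitudes and correlations are statistically dependent, provided their support is a product and the correlation matrices are uniformly nonsingular (Thm. 3.5).
- We give an estimator that needs no model for either distribution, and prove its consistency (Thm. 4.1).

## 2 Problem Setting

In domain $\tau\in[T]$ we observe $N$ samples of
$$\mathbf X^\tau=AD^\tau\mathbf Z^\tau,\qquad \operatorname{Cov}(\mathbf Z^\tau)=R^\tau. \tag{1}$$
The mixing matrix $A\in\mathbb R^{d\times n}$ is shared and has full column rank. The amplitude matrix $D^\tau$ is positive diagonal, and $R^\tau$ is a positive definite correlation matrix. The law of $\mathbf Z^\tau$ is otherwise arbitrary and may depend on $\tau$. Samples from different domains are unpaired.

The pairs $(D^\tau,R^\tau)$ are independent copies of a random pair $(D,R)$ with unknown law. We write $\Sigma=DRD$ for the latent covariance of a random domain, and $s=(\Sigma_{11},\dots,\Sigma_{nn})$ for its variances. As $T,N\to\infty$, the data determine the law of $A\Sigma A^\top$. The model of Xu et al. (2026), with positive scalings, is the case of constant $R$.

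**Identifiability definition.** Suppose that $\tilde A\tilde\Sigma\tilde A^\top$ has the same law as $A\Sigma A^\top$. The column spaces of $A$ and $\tilde A$ agree, so $A=\tilde AB$ for an invertible $B$, and $\tilde\Sigma$ has the law of $B\Sigma B^\top$.

**Definition 2.1.** Given an assumption on the law of $\Sigma$, an invertible matrix $B$ is *admissible* if $B\Sigma B^\top$ also satisfies that assumption. The mixing matrix is *identifiable* if every admissible $B$ is monomial, that is, a permutation matrix times an invertible diagonal matrix.

In that case, unmixing and standardizing recovers every $\mathbf Z^\tau$ and every $R^\tau$, up to one signed permutation common to all domains.

## 3 Identifiability of Latent Variables

Our main assumption replaces invariance of the correlations by independence.

**Assumption 3.1 (Separation).** The vector $s$ has a Lebesgue density on $(0,\infty)^n$ and is independent of $R$.

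The entries of $s$ may depend on each other, and their density may be discontinuous or vanish on any set. The law of $R$ may be a point mass, discrete, continuous or singular. No moments across domains are needed.

Two families have non-monomial admissible matrices. To describe them, call $\Pi=\Sigma/\operatorname{tr}\Sigma$ the *shape* of $\Sigma$.

- An $m\times m$ shape is **Wishart** if its density on the positive definite matrices of trace one is proportional to $(\det\Pi)^{(\nu-m-1)/2}$, for some $\nu>m-1$. Its diagonal is independent of its correlation matrix, and its law is invariant under orthogonal conjugation.
- A $2\times2$ shape $\Pi=\frac12\begin{pmatrix}1+x&y\\y&1-x\end{pmatrix}$ is **Dirichlet** if the triple $(x^2,y^2,1-x^2-y^2)$ has a Dirichlet law, and this triple, $\operatorname{sign}x$ and $\operatorname{sign}y$ are mutually independent. Then $x$ is independent of the correlation $y/\sqrt{1-x^2}$. Conjugation by $H_2=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ exchanges $x$ and $y$.

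Our main theorem says that all ambiguities are built from these two. For a partition of $[n]$ into blocks $L$, let $\Sigma_\circ$ be the block-diagonal part of $\Sigma$, and define
$$\ell_L=\operatorname{tr}\Sigma_{LL},\qquad \Pi_L=\Sigma_{LL}/\ell_L,\qquad \Xi=\Sigma_\circ^{-1/2}\,\Sigma\,\Sigma_\circ^{-1/2}.$$

**Theorem 3.2.** *Under Ass. 3.1, a matrix $B$ is admissible if and only if the following conditions hold after replacing $(\Sigma,B)$ by $(M\Sigma M^\top,M'BM^{-1})$ for some monomial matrices $M,M'$.*

1. *$B$ is block diagonal with orthogonal blocks $B_L$.*
2. *Each block of size at least two is either a Wishart block, meaning that $\Pi_L$ is Wishart, or a Dirichlet block, meaning that $B_L=H_2$ and $\Pi_L$ is Dirichlet.*
3. *The following are mutually independent: the vector $(\ell_L)_L$; the matrix $\Xi$; the shape of each Wishart block; the triple of each Dirichlet block; and the two vectors $(\operatorname{sign}x_L)_L$ and $(\operatorname{sign}y_L)_L$, indexed by the Dirichlet blocks.*
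4. *The law of $\Xi$ is invariant under conjugation by block-diagonal matrices with special orthogonal blocks.*

The proof is in Apps. B.1–B.4. The exceptional laws constrain the amplitudes and the correlations simultaneously, so information about either one can exclude them.

**Corollary 3.3.** *Under Ass. 3.1, each of the following conditions is sufficient for identifiability.*

- *(a) No squared correlation $R_{ij}^2$ has a beta distribution.*
- *(b) Every ratio $s_i/s_j$ has finite moments of all orders.*
- *(c) The variances $s_1,\dots,s_n$ are mutually independent, and at most one has a gamma distribution.*

Conditions (b) and (c) give identifiability for *every* law of $R$. Condition (b) covers jointly log-normal amplitudes, and amplitudes bounded above and away from zero. Thus the uniform scalings in the simulations of Xu et al. (2026) continue to identify $A$ under independent changes of the correlations, however large these changes are.

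In some populations, amplitudes and correlations have common causes, such as age. For this case we use a condition on the support alone.

**Assumption 3.4 (Product support).** The support of $(s,R)$, within the space of positive vectors and positive definite correlation matrices, is a product $\mathcal A\times\mathcal C$, where $\mathcal A$ is the closure of its interior.

**Theorem 3.5.** *Under Ass. 3.4, suppose that $\lambda_{\min}(R)\ge\varepsilon$ almost surely for some $\varepsilon>0$. Then the mixing matrix is identifiable.*

The proof is in App. B.5. The joint law on $\mathcal A\times\mathcal C$ is arbitrary, and the alternative model need not satisfy the eigenvalue bound. The bound cannot simply be removed: if $\Sigma$ has full support, then every $B$ is admissible under Ass. 3.4.

## 4 Amplitude–Correlation Separation

Thm. 3.2 suggests estimating the unmixing matrix by making amplitudes and correlations independent across domains. The data lie in the column space of $A$, so we express them in a basis of that space and take $d=n$. Let $\hat S^\tau$ be a positive definite estimate of $\operatorname{Cov}(\mathbf X^\tau)$, such as the sample covariance plus $I/N$.

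**Step 1: Minimizing dependence.** For an invertible $W$, let $s^\tau(W)$ and $R^\tau(W)$ be the variances and the correlation matrix of $W\hat S^\tau W^\top$. Let $\Gamma_s(W)$ and $\Gamma_R(W)$ be the doubly centered $T\times T$ Gram matrices of $\log s^\tau(W)$ and of $R^\tau(W)$, under fixed Gaussian kernels. We minimize the Hilbert–Schmidt independence criterion (Gretton et al., 2005):
$$\hat W\in\arg\min_{W\in\mathcal W}\ T^{-2}\operatorname{tr}\big(\Gamma_s(W)\Gamma_R(W)\big). \tag{2}$$
Here $\mathcal W$ is a compact set of invertible matrices such that $\mathcal W_0=\{W\in\mathcal W: WA\text{ is monomial}\}$ is nonempty.

**Step 2: Recovering components and correlations.** We return $\hat{\mathbf Z}^\tau=\operatorname{diag}(s^\tau(\hat W))^{-1/2}\hat W\mathbf X^\tau$ and $\hat R^\tau=R^\tau(\hat W)$.

**Theorem 4.1.** *Suppose that Ass. 3.1 holds, that $A$ is identifiable under it, and that $R$ has a density. Suppose that the pairs $(\operatorname{Cov}(\mathbf X^\tau),\hat S^\tau)$ are i.i.d. over $\tau$, and that $\hat S^\tau-\operatorname{Cov}(\mathbf X^\tau)\to0$ in probability as $N\to\infty$. Then $\operatorname{dist}(\hat W,\mathcal W_0)\to0$ in probability as $T,N\to\infty$, at any relative rate.*

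The proof is in App. B.6.

**Connection with covariance matching.** Joint diagonalization looks for a basis in which $R^\tau=I$. Covariance matching looks for one in which $R^\tau$ is constant. Both are special cases of a basis in which $R^\tau$ is independent of the amplitudes.

## 5 Related Work

Table 1 compares the closest identifiability results.

*Table 1: Assumptions of related linear models. All require $A$ to have full column rank.*

| Approach | Latent correlations | Source of identifiability | Further constraint on $A$ |
|---|---|---|---|
| Comon (1994) | Zero | Independence, non-Gaussianity | None |
| Pham and Cardoso (2001) | Zero | Changing variances | None |
| Harshman and Lundy (1996); Xu et al. (2026) | Shared by all domains | Changing variances | None |
| Monti and Hyvärinen (2018) | Domain-specific | Structure of $A$ | Nonnegative, orthonormal |
| This paper | Domain-specific | Separation or product support | None |

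**Invariant dependence.** With constant $R$, the covariance model is PARAFAC2 (Harshman, 1972). Its uniqueness was studied by Harshman and Lundy (1996), ten Berge and Kiers (1996), and Xu et al. (2026). Those results use finitely many domains and the polynomial equations that equality of correlations imposes. No such equations are available in our setting. Khemakhem et al. (2020) allow dependent components under nonlinear mixing, through a base measure shared by all domains.

**Causal representation learning.** Dependencies can change through interventions (Squires et al., 2023) or through mechanisms on a fixed graph (Zhang et al., 2024; Ng et al., 2025). In the latter case, the graph determines which components remain mixed. We use neither a graph nor intervention targets. Product supports of the *components* appear in bounded component analysis (Cruces, 2010) and in Ahuja et al. (2023). Thm. 3.5 applies that idea to the parameters of the domains.

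**Characterizations by independence.** Lukacs (1955) characterized the gamma law by an independence property. Olkin and Rubin (1962) and Geiger and Heckerman (2002) did so for the Wishart law, using matrix ratios and Schur complements, respectively. For $B=H_2$, our result is closely related to the characterization of the Dirichlet law by Darroch and Ratcliff (1971). To our knowledge, independence of variances and correlations in two arbitrary bases has not been classified before. Our proof uses two classical devices: the connectivity argument of Chow (1939), and integration of a functional equation to gain regularity (see Járai, 2005).

## 6 Conclusion and Limitation

Dependent components can be identified without assuming that their dependence is shared across domains. When amplitudes and correlations vary independently, Wishart and Dirichlet blocks are the only obstructions. When the correlation matrices are uniformly nonsingular, a product support is enough.

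These are statements about a population of domains, and they do not bound the number of domains needed for a given accuracy. The mixing is linear, noiseless and shared. The estimator additionally requires a density for $R$, its guarantee concerns global minimizers, and we have not evaluated it experimentally.

## A Summary of Notation

In the proofs, $\Sigma$ is viewed as a bilinear form. The $e_i$ are the standard basis vectors and the $b_k$ are the rows of $B$, so that $\tilde\Sigma=B\Sigma B^\top$ has entries $\Sigma(b_k,b_l)$. The two bases play symmetric roles.

| Object | Basis $(e_i)$ | Basis $(b_k)$ |
|---|---|---|
| Variances and correlations | $s,\ R$ | $\tilde s,\ \tilde R$ |
| Coordinate projections | $P_i$ | $Q_k$ |
| Rescaling group and its vector fields | $\mathcal T,\ X_i$ | $\tilde{\mathcal T},\ Y_k$ |
| Directions that keep the variances fixed | $\mathcal N$ | $\tilde{\mathcal N}$ |

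## B Proofs

### B.1 Reduction to a Single Block

Call a subspace *common* if it is spanned by some of the $e_i$ and also by some of the $b_k$. Fix a maximal chain $0=\mathcal V_0\subset\mathcal V_1\subset\dots\subset\mathbb R^n$ of common subspaces. Each step of the chain is a *block*.

Fix a step $q$. Relabel the basis vectors in $\mathcal V_q\setminus\mathcal V_{q-1}$ as $e_1,\dots,e_m$ and $b_1,\dots,b_m$, and write
$$b_k=\bar b_k+v_k,\qquad \bar b_k=\sum_{j=1}^mB_{kj}e_j,\qquad v_k\in\mathcal V_{q-1}.$$
While we discuss one block, $B$ denotes this invertible $m\times m$ matrix, and $C=B^{-1}$. Let $V_0=\operatorname{span}(v_k)$ and $V=\operatorname{span}(e_1,\dots,e_m)\oplus V_0$. Maximality of the chain gives:

> **(Irr)** No proper nonzero subspace of $V/V_0$ is spanned both by some of the $e_j$ and by some of the $b_k$.

The block is *triangular* if $V_0\neq0$. If $V_0=0$, it is *trivial* when $m=1$ and *square* when $m\ge2$. A square block is *Hadamard* if it equals $H_2$ up to scaling of rows and columns. In that case we normalize it to $H_2$. The full matrix is monomial exactly when all blocks are trivial.

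Fix a positive definite form on $V_0$, and let $\mathcal M$ be the set of positive definite forms on $V$ that extend it. This is an open convex subset of an affine space. For $\Sigma\in\mathcal M$, let $s_j=\Sigma(e_j,e_j)$, and let $R$ be the form obtained by normalizing each $e_j$ to unit length while leaving $V_0$ unchanged. Then $(s,R)$ are product coordinates on $\mathcal M$, and so are $(\tilde s,\tilde R)$.

A probability law on $\mathcal M$ is *doubly separated* if $s$ and $\tilde s$ have densities, $s$ is independent of $R$, and $\tilde s$ is independent of $\tilde R$.

**Lemma B.1.** *If the full matrices $\Sigma$ and $\tilde\Sigma$ satisfy Ass. 3.1, then the conditional law of $\Sigma|_V$ given $\Sigma|_{\mathcal V_{q-1}}$ is almost surely doubly separated.*

*Proof.* Two independent variables remain independent after conditioning on a function of each. In either basis, $\Sigma|_{\mathcal V_{q-1}}$ amounts to a part of the full variance vector together with a part of the full correlation matrix. Given it, the variances of the block have a density, and the normalized form on $V$ is a function of the full correlation matrix. ∎

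### B.2 The Two Rescaling Groups

Let $\mathcal H$ be the connected group of linear maps of $V$ that fix $V_0$ pointwise and have positive determinant. It acts transitively on $\mathcal M$ by $\Sigma\cdot h=\Sigma(h\,\cdot,h\,\cdot)$. Its Lie algebra is $\mathfrak h=\{\xi:\xi V_0=0\}$.

We identify the function $\Sigma\mapsto\Sigma(v,w)$ with the symmetric product $vw\in S^2V$. The vector field of $\xi$ sends $vw$ to $(\xi v)w+v(\xi w)$, and this correspondence preserves brackets.

Let $P_i$ be the projection onto $e_i$ that annihilates $V_0$ and the other $e_j$, and define $Q_k$ in the same way from the $b_k$. Their vector fields are $X_i$ and $Y_k$. The group $\mathcal T=\exp\operatorname{span}(P_i)$ rescales $s$ and fixes $R$. The group $\tilde{\mathcal T}=\exp\operatorname{span}(Q_k)$ rescales $\tilde s$ and fixes $\tilde R$. Put
$$\zeta=\sum_kQ_k-\sum_iP_i,$$
so that $\zeta b_k=v_k$ and $\zeta^2=0$. Let $Z$ be the vector field of $\zeta$.

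**Lemma B.2.**

- *(a) The $P_i$ and $Q_k$ generate $\mathfrak h$.*
- *(b) For some $r$, the product map $(\mathcal T\times\tilde{\mathcal T})^r\to\mathcal H$ is a submersion almost everywhere.*
- *(c) Let $\mathcal O$ be a neighborhood of $I$. Every $h$ close enough to $I$ is a product of a fixed number of factors from $\mathcal T$ and $\tilde{\mathcal T}$, which depend smoothly on $h$ and have all partial products in $\mathcal O$.*

*Proof.* (a) Let $\mathfrak g$ be the image of the generated algebra in $\mathfrak{gl}(V/V_0)$. It contains the diagonal matrices, so it is spanned by the matrix units $E_{ji}$ that it contains. If it contains $E_{lj}$ and $E_{ji}$, it contains $E_{li}$. Hence $\operatorname{span}\{e_j:E_{ji}\in\mathfrak g\}$ is $\mathfrak g$-invariant for each $i$. A subspace invariant under all $Q_k$ is spanned by some of the $b_k$, so (Irr) gives $\mathfrak g=\mathfrak{gl}(V/V_0)$. Since $\zeta$ has range $V_0$, the brackets $[\zeta,\xi]=\zeta\xi$ supply all maps $V/V_0\to V_0$.

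(b) Let $w$ range over finite products of elements of the two groups. The span of the $wP_iw^{-1}$ and $wQ_kw^{-1}$ is stable under brackets with the generators, so it equals $\mathfrak h$. Finitely many words $w_1,\dots,w_t$ suffice to span it. Consider the word $w_1w_1^{-1}\cdots w_tw_t^{-1}$, padded with identity factors. The right-translated differential of the product map at this word contains all these conjugates in its image, so it is surjective. By analyticity, the differential is surjective almost everywhere.

(c) Choose a regular point whose factors are close to $I$. Take a local section of the product map through it, and append the fixed inverse word. ∎

**Lemma B.3.** *Let $\Omega\subset\mathcal M$ be open and connected, and suppose that $p=fg=\tilde f\tilde g$ almost everywhere on $\Omega$. Suppose that $f,\tilde f$ are continuous and positive on $\Omega$. Suppose that $g,\tilde g$ are finite, nonnegative and measurable, and invariant under $\mathcal T$ and $\tilde{\mathcal T}$, respectively. Then $p$ has a continuous version on $\Omega$ that is either zero or everywhere positive. If $f=\tilde f=1$, this version is constant.*

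*Proof.* Fix $\Sigma_*\in\Omega$. Applying the factors of Lemma B.2(c) one at a time gives a continuous function $c>0$ such that
$$p(\Sigma\cdot h)=c(\Sigma,h)\,p(\Sigma)$$
for each $h$ near $I$ and almost every $\Sigma$ near $\Sigma_*$. If $f=\tilde f=1$, then $c=1$. By Fubini's theorem, we can fix $\Sigma$ arbitrarily close to $\Sigma_*$ so that the identity holds for almost every such $h$. The map $h\mapsto\Sigma\cdot h$ is a submersion whose image contains a neighborhood of $\Sigma_*$. This proves the claims locally, and connectedness finishes the proof. ∎

The same proof applies to any smooth transitive action of a product of such groups.

Let $\mathcal N$ be the space of directions in $\mathcal M$ along which $s$ is constant. We have
$$Y_ks_j=2C_{jk}\,\Sigma(b_k,e_j). \tag{3}$$
Let $\eta_k:\mathcal N\to\mathbb R^m$ be the linear part of the affine map $Y_ks$, restricted to $\mathcal N$. Let $E$ be the set of $s\in(0,\infty)^m$ with the following property: for every $\epsilon\in\{\pm1\}^m$, some $k$ has $v_k=0$ and $\sum_jB_{kj}\epsilon_j\sqrt{s_j}=0$.

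**Lemma B.4.** *Consider a nontrivial block.*

- *(a) Either $\mathcal N+\tilde{\mathcal N}$ contains all directions, or the block is square and $\mathcal N+\tilde{\mathcal N}=\ker\ell$, where $\ell=\sum_iK_is_i=\sum_k\tilde K_k\tilde s_k$ and all coefficients are nonzero. In the second case we say that $\ell$ exists. It exists for every square block with $m=2$.*
- *(b) The images of the $\eta_k$ span $\mathbb R^m$, unless the block is square with $m=2$.*
- *(c) For each $s\notin E$, the map $R\mapsto\tilde R(s,R)$ is a local diffeomorphism at almost every $R$. For a Hadamard block, $E=\{s_1=s_2\}$. Otherwise, in the coordinates $\sqrt{s_j}$, the set $E$ is the intersection of the orthant with a finite union of linear subspaces of codimension at least two.*

*Proof.* (a) A linear function that is constant along $\mathcal N+\tilde{\mathcal N}$ gives a relation $\sum K_ie_i^2\equiv\sum\tilde K_kb_k^2$ modulo $S^2V_0$. The image of this tensor in $S^2(V/V_0)$ has a range that is spanned both by $\{e_i:K_i\neq0\}$ and by $\{b_k:\tilde K_k\neq0\}$. By (Irr), the coefficients are all zero or all nonzero. The relation is therefore unique up to scale. In a nonzero relation, the mixed part $2\sum\tilde K_k\bar b_kv_k$ must vanish, so all $v_k=0$. For a square block with $m=2$, a relation exists because two planes in the three-dimensional space $S^2V$ intersect.

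(b) Suppose that $\lambda\neq0$ annihilates all the images, and put $y_k=\sum_j\lambda_jC_{jk}e_j$. By (3), $b_ky_k\in\operatorname{span}(e_j^2)+S^2V_0$. If $y_k\neq0$, the mixed part gives $v_k=0$. Then $b_ky_k$ is a diagonal form of rank at most two, so it equals $ce_i^2$ or $c(e_i+c'e_j)(e_i-c'e_j)$. Thus $b_k$ and $y_k$ have the same support, of size at most two.

If $\lambda_j\neq0$ and $C_{jk}\neq0$, it follows that $b_k\in\operatorname{span}\{e_i:\lambda_i\neq0\}$. Since $e_j\equiv\sum_kC_{jk}b_k$ modulo $V_0$, (Irr) shows that all $\lambda_j\neq0$. Hence all $y_k\neq0$, and the block is square. Row $k$ of $B$ and column $k$ of $C$ have the same support $S_k$, and $|S_k|=2$ by (Irr). For $l\neq k$, the identity $\sum_jB_{lj}C_{jk}=0$ excludes $|S_k\cap S_l|=1$. The supports are therefore equal or disjoint, and (Irr) forces $m=2$.

(c) The map is a local diffeomorphism wherever the $\tilde{\mathcal T}$-orbit is transversal to the level set of $s$, that is, wherever $\det(Y_ks_j)\neq0$. This determinant is a polynomial on the affine hull of the level set, so one nonzero value suffices.

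Take a linear functional $\psi$ on $V$ with $\psi(e_j)=\epsilon_j\sqrt{s_j}$, and evaluate at the form with $\Sigma(e_j,\cdot)=\psi(e_j)\psi(\cdot)$. By (3), the value is
$$2^m\det C\,\prod_j\psi(e_j)\prod_k\psi(b_k).$$
If $s\notin E$, suitable signs and a generic choice of $\psi|_{V_0}$ make this nonzero.

By its definition, $E$ is cut out by a finite union of proper subspaces in the coordinates $\sqrt{s_j}$. Suppose that one of them is a hyperplane meeting the orthant. Its normal has $t\ge2$ nonzero entries, and every sign change of the normal is proportional to a row of $B$ with $v_k=0$. This gives $2^{t-1}$ independent rows in a space of dimension $t$, so $t=2$. These two rows span a common plane. By (Irr) the block is Hadamard, and then $E=\{s_1=s_2\}$. ∎

### B.3 Solving a Single Block

The next proposition is the core of Thm. 3.2. Separation says that the derivative of the log-density along a rescaling depends only on the corresponding variances. Bracket relations between the two sets of rescalings then leave very few possibilities.

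**Proposition B.5.** *A nontrivial block that carries a doubly separated law $\mu$ is square. After a rescaling of the two bases that depends only on the block, $B$ is orthogonal. The shape of $\Sigma$ is then Dirichlet if the block is Hadamard, and Wishart otherwise.*

*Proof.*

**Step 1: $\mu$ has a density.** Resampling $s$ from its marginal law while keeping $R$ fixed preserves $\mu$. Since $s$ has a density, $\mu$ is absolutely continuous with respect to the law of $\Sigma\cdot t$, where $\Sigma\sim\mu$ and $t$ is independent of $\Sigma$ with a positive density on $\mathcal T$. The same holds for $\tilde{\mathcal T}$.

Alternate the two operations $r$ times. By Lemma B.2(b), $\mu$ is absolutely continuous with respect to the law of $\Sigma\cdot h$, where $h$ is independent of $\Sigma$ and has a density on $\mathcal H$. By transitivity, $\mu$ has a density on $\mathcal M$.

The measure $\omega=(\det\Sigma)^{-(\dim V+1)/2}d\Sigma$ is invariant under both rescaling groups, and hence under $\mathcal H$. It is a product measure in both coordinate systems. Therefore $p=d\mu/d\omega$ satisfies
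$$p=f(s)g(R)=\tilde f(\tilde s)\tilde g(\tilde R)\quad\text{almost everywhere}, \tag{4}$$
with locally integrable factors.

For a square block, replace $f(s)$ by $\int_0^\infty f(\lambda s)\,d\lambda/\lambda$, and do the same for $\tilde f$ and $p$. Equation (4) and local integrability persist, and these three functions become homogeneous of degree zero. Up to a constant, $p$ is now the density of the shape with respect to the invariant measure $(\det\Pi)^{-(m+1)/2}d\Pi$.

**Step 2: Continuity.** Let $\mathcal G$ be the set of $s\notin E$, with the further requirement $\ell\neq0$ if $\ell$ exists. Fix $s_0\in\mathcal G$. By Lemma B.4(c), the map $R\mapsto\tilde R(s_0,R)$ is a local diffeomorphism at some point in the support of $g\,dR$. Let $O$ be a small ball around that point.

If $\ell$ does not exist, Lemma B.4(a) shows that $R\mapsto\tilde s(s,R)$ is a submersion. If $\ell$ exists, then $R\mapsto\tilde s/|\ell|$ is a submersion into a hyperplane $\tilde K\cdot\tilde s=\pm1$, on which the homogeneous function $\tilde f$ is locally integrable.

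Composing an $L^2_{\rm loc}$ function with a smooth family of submersions gives a continuous family in $L^2_{\rm loc}$. Indeed, this is clear for continuous functions, and the composition operators are locally uniformly bounded. By the Cauchy–Schwarz inequality,
$$\Psi(s)=\sqrt{\tilde f(\tilde s(s,\cdot))}\,\sqrt{\tilde g(\tilde R(s,\cdot))}$$
is therefore continuous near $s_0$ as a map into $L^1(O)$. For almost every $s$ it equals $\sqrt{f(s)}\sqrt g$, and $\int_O\sqrt g>0$. Hence $f$ has a continuous version on $\mathcal G$, and for this version the equality holds at every $s$ near $s_0$. The same argument applies to $\tilde f$.

Define the open sets
$$U=\{s\in\mathcal G:f(s)>0\},\qquad \Omega=\{\Sigma:s\in U,\ \tilde s\in\tilde U\}.$$
Outside $\Omega$, $p$ vanishes almost everywhere. By Lemma B.3, on each component of $\Omega$ the function $p$ is either zero or continuous and positive. Call the components of the second kind *charged*. At least one exists.

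Every $s_0\in U$ is the variance vector of a point in a charged component. To see this, note that $\Psi(s_0)\neq0$, so $\tilde f(\tilde s)\tilde g(\tilde R)>0$ for a set of $R\in O$ of positive measure. For almost all such $R$, we have $\tilde s\in\tilde U$, and $\tilde R$ lies in the support of $\tilde g\,d\tilde R$. Then $(s_0,R)\in\Omega$, and $p$ does not vanish almost everywhere near this point.

In Steps 3–6 we work locally in a charged component. The function $u=\log p$ is continuous there, and we take its derivatives in the sense of distributions. By (4),
$$X_iu=F_i(s),\qquad Y_ku=\tilde F_k(\tilde s),\qquad\text{where } F_i=2s_i\,\partial_i\log f.$$

**Step 3: A bracket identity.** Assume that the block is triangular, or square with $m\ge3$. Fix $i$ and $k$, and omit these indices. With $\kappa=\operatorname{tr}PQ$, we have $PQP=\kappa P$ and $QPQ=\kappa Q$. Hence
$$[P,[P,Q]]-[Q,[Q,P]]=2\kappa(Q-P).$$
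Applying the corresponding vector fields to $u$ and rearranging gives
$$(Y^2+2XY-YX-2\kappa)F=(X^2+2YX-XY-2\kappa)\tilde F. \tag{5}$$
Call the common value $\Theta$.

The field $X$ preserves the class of distributions that depend only on $s$, and both fields have affine coefficients. So the left side of (5) is at most quadratic along $\mathcal N$, and its quadratic part comes only from $\sum_{j,l}(Ys_j)(Ys_l)\partial_j\partial_lF$. Thus
$$\partial_\Delta^2\Theta=2\,\partial_{\eta_k\Delta}^2F_i\qquad(\Delta\in\mathcal N). \tag{6}$$
All third derivatives of $\Theta$ along $\mathcal N$ vanish. By the right side of (5), so do all third derivatives along $\tilde{\mathcal N}$. Hence all fifth derivatives along $\mathcal N+\tilde{\mathcal N}$ vanish. By (6), the same is true of $\partial_z^2F_i$ whenever $z$ lies in the image of some $\eta_k$.

By Lemma B.4(b), such vectors $z$ include a basis of $\mathbb R^m$. Every monomial of order $m+1$ in the corresponding derivatives contains a square. Therefore all derivatives of $F_i$ of order $m+6$ along $\mathcal N+\tilde{\mathcal N}$ vanish.

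If $\ell$ does not exist, it follows that $F_i$ is a polynomial in $s$. If $\ell$ exists, homogeneity shows that $F_i$ is a polynomial in $s/\ell$. The same conclusions hold for $\tilde F_k$.

**Step 4: Triangular blocks.** In this step, let $X,Y,F,\tilde F$ denote the sums of the indexed quantities, so that $Y=X+Z$. The projections $P=\sum P_i$ and $Q=\sum Q_k$ satisfy $PQ=P$ and $QP=Q$. Hence $[X,Y]=X-Y$, which gives
$$(X+1)\tilde F(\tilde s)=(X+Z+1)F(s). \tag{7}$$

Grade the polynomials on $\mathcal M$ by their eigenvalue under $X$. The function $\Sigma(e_i,e_j)$ has weight 2, the function $\Sigma(e_i,v)$ has weight 1 for $v\in V_0$, and $Z$ lowers the weight by one. Put $\bar s_k=\Sigma(\bar b_k,\bar b_k)$. Since $e^\zeta\bar b_k=b_k$, we have $\tilde F(\tilde s)=e^Z\tilde F(\bar s)$.

Both $F(s)$ and $\tilde F(\bar s)$ contain only even weights. Suppose that the largest weight in either is $2t>0$, and denote the parts of that weight by $G(s)$ and $\tilde G(\bar s)$. Weights $2t$ and $2t-1$ in (7) give
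$$\tilde G(\bar s)=G(s),\qquad 2t\,Z\tilde G(\bar s)=ZG(s).$$
Thus $ZG(s)=0$, and $G(s)=e^ZG(s)=\tilde G(\tilde s)$. This polynomial is constant along $\mathcal N+\tilde{\mathcal N}$, which contains all directions. That contradicts $t>0$.

So $F$ and $\tilde F$ are constants, and they are equal by (7). We conclude that
$$Zu=0. \tag{8}$$

**Step 5: Square blocks with $m\ge3$.** Suppose that $\ell$ exists. Write $F_i=G(s)/\ell^t$ with $G$ homogeneous of degree $t$ and $t\ge0$ minimal. Write $\tilde F_k=\tilde G(\tilde s)/\ell^{\tilde t}$ in the same way. Equation (5) is now an identity of rational functions. Up to poles of lower order along $\ell=0$, its two sides are
$$\frac{t(t+1)\,G\cdot Y_k\ell\cdot(X_i\ell+Y_k\ell)}{\ell^{t+2}}\qquad\text{and}\qquad\frac{\tilde t(\tilde t+1)\,\tilde G\cdot X_i\ell\cdot(X_i\ell+Y_k\ell)}{\ell^{\tilde t+2}}.$$
If $t=0$, the left side of (5) is constant, and similarly for $\tilde t$.

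On $\ker\ell=\mathcal N+\tilde{\mathcal N}$, the vectors $s$ and $\tilde s$ range independently over $K^\perp$ and $\tilde K^\perp$. The linear forms $X_i\ell=2K_is_i$ and $Y_k\ell=2\tilde K_k\tilde s_k$ are nonzero there, and so is their sum. Hence $t=\tilde t$. If $t\ge1$, then $G/X_i\ell=\tilde G/Y_k\ell$ on $\ker\ell$. The two sides depend on independent variables, so they are constant and $t=1$.

In all cases we obtain
$$F_i=c_i-\beta\,X_i\ell/\ell,\qquad \tilde F_k=\tilde c_k-\beta\,Y_k\ell/\ell.$$
The constant $\beta$ is the same for all indices, because the argument applies to every pair $(i,k)$.

Thus $u+\beta\log|\ell|$ has a constant derivative along each generator, and every iterated bracket annihilates it. By Lemma B.2(a), these brackets span $\mathfrak{sl}_m$. Together with homogeneity of $p$, this gives
$$p=c\,\big(\det\Sigma/|\ell|^m\big)^\alpha,\qquad\alpha=\beta/m. \tag{9}$$

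If $\ell$ does not exist, the $F_i$ and $\tilde F_k$ are homogeneous polynomials of degree zero. The same bracket argument then shows that $p$ is locally constant.

**Step 6: Square blocks with $m=2$.** Put $X=X_1$, $Y=Y_1$, $\kappa=B_{11}B_{22}/\det B$ and $\gamma=2\kappa-1$. By (Irr), all entries of $B$ are nonzero, so $\gamma\neq\pm1$. The block is Hadamard exactly when $\gamma=0$. Define
$$x=(K_1s_1-K_2s_2)/\ell,\qquad y=(\tilde K_1\tilde s_1-\tilde K_2\tilde s_2)/\ell.$$
For $B=H_2$ these are the coordinates of Sec. 3.

The identity $\operatorname{diag}K=B^\top(\operatorname{diag}\tilde K)B$ shows that the coefficient of $K_js_j$ in $\tilde K_k\tilde s_k$ is $B_{kj}C_{jk}$. This equals $\kappa$ for $j=k$ and $1-\kappa$ otherwise. Hence $y=\gamma x+c'\Sigma_{12}/\ell$, with $c'\neq0$ by Lemma B.4(a). So $(x,y)$ are coordinates on the shapes with $\ell\neq0$. With $w=\gamma-xy$, direct differentiation and symmetry give
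$$X=(1-x^2)\partial_x+w\,\partial_y,\qquad Y=w\,\partial_x+(1-y^2)\partial_y.$$

On functions of the shape, $X$ and $Y$ correspond to $\sigma/2$ and $\tilde\sigma/2$, where $\sigma=2P_1-I$ and $\tilde\sigma=2Q_1-I$. These involutions satisfy $\sigma\tilde\sigma+\tilde\sigma\sigma=2\gamma I$, so $[Y,[Y,X]]=X-\gamma Y$. Writing $Xu=F(x)$ and $Yu=\tilde F(y)$, we obtain $(Y^2-1)F=(2YX-XY-\gamma)\tilde F$. Explicitly,
$$\begin{aligned}&y^2(x^2F')'-\gamma y\,(2xF''+F')+(\gamma^2F''-xF'-F)\\&\qquad=w(1-y^2)\tilde F''-2x(1-y^2)\tilde F'-\gamma\tilde F.\end{aligned}\tag{10}$$

The right side is affine in $x$, so the coefficient of each power of $y$ on the left is affine in $x$. The coefficient of $y^2$ shows that, away from $x=0$, $F$ is a combination of $1$, $x$, $1/x$ and $\log|x|$.

- If $\gamma\neq0$, the coefficient of $y$ excludes $1/x$ and $\log|x|$. The constant coefficient gives a nonsingular differential equation, so $F$ is analytic at $x=0$ as well.
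- If $\gamma=0$, then $x\neq0$ on $\Omega$, and the constant coefficient excludes $\log|x|$.

By symmetry,
$$F=a/x-\beta x+c_0,\qquad \tilde F=b/y-\tilde\beta y+\tilde c_0,$$
with $a=b=0$ unless $\gamma=0$. Substitution in (10) gives $\beta=\tilde\beta$ and $c_0=\gamma\tilde c_0$. By symmetry $\tilde c_0=\gamma c_0$, so $c_0=\tilde c_0=0$.

We have $X\log(\det\Sigma/\ell^2)=-2x$. When $\gamma=0$, we also have $X\log|x|=1/x-x$ and $X\log|y|=-x$. The symmetric formulas hold for $Y$. Since $X$ and $Y$ generate $\mathfrak{sl}_2$, the two derivatives determine $u$ up to a constant. For $\gamma\neq0$ we obtain (9). For a Hadamard block we obtain
$$p=c\,|x|^a|y|^b(1-x^2-y^2)^\alpha,\qquad 2\alpha=\beta-a-b. \tag{11}$$

**Step 7: From local to global.** By Steps 2–6, near each point of $U$ every $F_i$ is a rational function with no pole in $\mathcal G$. It is the same rational function throughout each component of $U$. Follow a smooth compact path in $\mathcal G$ that starts in $U$. The derivative of $\log f$ stays bounded up to any first exit from $U$. By continuity, $f$ would be positive at the exit point, so no exit occurs. Thus $U$ is a union of components of $\mathcal G$, and the same holds for $\tilde U$.

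Suppose first that the block is not Hadamard. By Lemma B.4(c), each component of $\Omega$ is obtained by removing a closed finite union of submanifolds of codimension at least two from a convex set. That convex set is $\mathcal M\cap\{\pm\ell>0\}$ if $\ell$ exists, and $\mathcal M$ otherwise. For square blocks, the local formulas for $p$ extend over each charged component by analyticity.

*Triangular blocks are impossible.* Almost every flow line of $Z$ avoids the removed set. By (8), $\mu$ is then invariant under $e^{t\zeta}$ for all $t$. But if $v_k\neq0$, then $\Sigma(b_k+tv_k,b_k+tv_k)\to\infty$ for every $\Sigma$, so no invariant probability measure exists.

*For square blocks, $\ell$ exists and all $K_i$ have the same sign.* Otherwise $p$ is invariant under $SL_m$, or under the identity component of the indefinite orthogonal group that preserves $\ell$. The law of $\Sigma/(\det\Sigma)^{1/m}$ is then invariant under an unbounded group. This is impossible, because $\operatorname{tr}(h^\top\Sigma h)\to\infty$ as $\|h\|\to\infty$.

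We can therefore rescale both bases so that $\sum e_i^2=\sum b_k^2$ and $\ell=\operatorname{tr}\Sigma$. Then $B$ is orthogonal, and (9) describes a Wishart shape with $\nu=2\alpha$. Integrability forces $\nu>m-1$.

Suppose finally that the block is Hadamard. The components of $\Omega$ correspond to quadrants of the disc $x^2+y^2<1$. By (11), conditionally on each charged quadrant, the triple $(x^2,y^2,1-x^2-y^2)$ is Dirichlet with some parameters $(\theta_1,\theta_2,\theta_3)$. On that quadrant,
$$x^2\sim\operatorname{Beta}(\theta_1,\theta_2+\theta_3),\qquad R_{12}^2\sim\operatorname{Beta}(\theta_2,\theta_3),\qquad y^2\sim\operatorname{Beta}(\theta_2,\theta_1+\theta_3). \tag{12}$$
Since $x$ is independent of $R_{12}=y/\sqrt{1-x^2}$, the two signs are independent, and $\theta_2,\theta_3$ do not depend on $\operatorname{sign}x$. Since $y$ is independent of $\tilde R_{12}=x/\sqrt{1-y^2}$, neither does $\theta_1+\theta_3$. By symmetry, no parameter depends on $\operatorname{sign}y$ either. The charged quadrants form a product set, so the parameters are constant and the shape is Dirichlet. ∎

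### B.4 Proofs of Theorem 3.2 and Corollary 3.3

We return to the full $n\times n$ matrices, and write $\ell=(\ell_L)_L$ and $\Pi=(\Pi_L)_L$. Let $R_\circ$ be the block-diagonal part of $R$.

**Necessity.** By Lemma B.1 and Prop. B.5, no block is triangular. After reordering and rescaling, conditions 1 and 2 hold, with the Hadamard blocks as the Dirichlet blocks. It remains to prove conditions 3 and 4.

*The law of $\Pi$.* Fix a nontrivial block $L$ and condition on the shapes of all other blocks. As in Lemma B.1, $\Sigma_{LL}$ remains doubly separated. Its shape is therefore conditionally Wishart or Dirichlet, with possibly random parameters.

A parameter determined by the conditional law of $s_L$ is a function of $s$. One determined by the conditional law of $R_{LL}$ is a function of $R$. A quantity that is a function of each is constant, by independence.

For a Wishart block, $\nu$ is such a quantity, since $\operatorname{diag}\Pi_L$ is $\operatorname{Dirichlet}(\frac\nu2,\dots,\frac\nu2)$ and $R_{ij}^2\sim\operatorname{Beta}(\frac12,\frac{\nu-1}2)$. For a Dirichlet block, (12) shows in the same way that $\theta_2+\theta_3$ is constant. By symmetry, so is $\theta_1+\theta_3$. Then $\theta_1$, a function of $s$, differs by a constant from $\theta_2$, a function of $R$. So all three parameters are constant.

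Each Wishart shape and each Dirichlet triple is thus independent of all the remaining parts of $\Pi$. The two sign vectors are functions of $s$ and of $R$, respectively, so they are independent of each other. It follows that $\Pi$ has a positive density on a union of open convex *cells*, and that these cells are indexed by a product set of pairs of sign vectors.

Given $\Pi$, the variables $s$ and $R$ are independent. Their conditional laws depend only on $\operatorname{diag}\Pi$ and only on $R_\circ$, respectively. Since $\Xi$ is a function of $(\Pi,R)$, the variables $\ell$ and $\Xi$ are conditionally independent given $\Pi$. We show that neither conditional law depends on $\Pi$.

*The law of $\ell$ given $\Pi$.* This law is a function of $\operatorname{diag}\Pi$, and also a function of $\operatorname{diag}\tilde\Pi$. By Lemma B.4(a), these two vectors vary independently in a neighborhood of any point. The law is therefore almost everywhere constant on each cell. Cells with the same $x$-signs have the same range of $\operatorname{diag}\Pi$, so they give the same law. So do cells with the same $y$-signs. The cells form a product set, so the law is constant.

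*The law of $\Xi$ given $\Pi$.* Let $\mathcal H'$ be the group of block-diagonal matrices whose blocks have positive determinant. For $h\in\mathcal H'$, write $h=(hh^\top)^{1/2}o$ with $o$ blockwise special orthogonal. Let $\Pi(h)$ be the block shapes of $(hh^\top)^{-1}$, and let $D_h^2$ be its diagonal. For a bounded continuous $\varphi\ge0$, define
$$\chi(h)=\mathbb E\big[\varphi(o^\top\Xi o)\mid\Pi=\Pi(h)\big]$$
whenever $\Pi(h)$ lies in a cell. When $\Pi=\Pi(h)$, we have
$$o^\top\Xi o=(D_hh)^\top R\,(D_hh),\qquad R_\circ^{-1}=(D_hh)(D_hh)^\top.$$
So $\chi$ agrees almost everywhere with a function of $D_hh$. The matrix $D_hh$ is unchanged when $h$ is multiplied on the left by a positive diagonal matrix. The same argument applies in the second basis.

Apply Lemma B.3 to the action of $\mathcal H'$ on itself. It shows that $\chi$ is constant on the preimage of each cell, which is connected. Rescalings in the first basis join cells with equal $y$-signs, and rescalings in the second join cells with equal $x$-signs. Hence $\chi$ is almost everywhere constant.

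Now let $\varphi$ range over a countable determining class, and use continuity in $o$. We find that $\Xi$ is independent of $\Pi$ and has a law invariant under every $o$. This proves conditions 3 and 4.

**Sufficiency.** Conjugation by $B$ fixes $\ell$, preserves the Wishart laws, exchanges $x_L$ and $y_L$ in the Dirichlet blocks, and maps $\Xi$ to $B\Xi B^\top$. So conditions 2–4 hold for $\tilde\Sigma$.

The vector $\ell$ has a density because $s$ does. It is independent of $\operatorname{diag}\tilde\Pi$, which has a density on a product of simplices. Hence $\tilde s$ has a density. By conditions 2 and 3, $\tilde s$ is independent of $\tilde R_\circ$. Finally,
$$\tilde R=\tilde R_\circ^{1/2}\,(o\tilde\Xi o^\top)\,\tilde R_\circ^{1/2},\qquad o=\tilde R_\circ^{-1/2}\tilde D^{-1}\tilde\Sigma_\circ^{1/2},$$
where $o$ is blockwise special orthogonal and is a function of $\tilde\Pi$. By conditions 3 and 4, $o\tilde\Xi o^\top$ is independent of $(\ell,\tilde\Pi)$. Therefore $\tilde s$ is independent of $\tilde R$. ∎

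**Proof of Corollary 3.3.** If identifiability fails, Thm. 3.2 gives a block $L$ with two indices $i\neq j$. A $2\times2$ principal submatrix of a Wishart matrix is Wishart, and its shape is Dirichlet with parameters $(\frac12,\frac12,\frac{\nu-1}2)$. So (12) holds for the pair $(i,j)$ in both types of block.

This contradicts (a) directly. After rescaling, $\max(s_i/s_j,s_j/s_i)\ge1/(1-x^2)$. The right side has no moment of order $\theta_2+\theta_3$, which contradicts (b).

For (c), we use the theorem of Lukacs (1955): if two independent, positive, nondegenerate variables have a sum that is independent of their ratio, then both are gamma. By condition 3, it applies to $s_i$ and $\ell_L-s_i$ for each $i\in L$. So at least two variances are gamma. ∎

### B.5 Proof of Theorem 3.5

Let $B$ be admissible under Ass. 3.4, and let $S$ be the support of $\Sigma$. The points with $s\in\operatorname{int}\mathcal A$ form an open dense subset of $S$, and so do the points with $\tilde s\in\operatorname{int}\tilde{\mathcal A}$. Choose $\Sigma_*$ in both subsets.

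Suppose that some block is nontrivial, and use the notation of App. B.1. Let $S'\subset\mathcal M$ consist of the restrictions to $V$ of those forms in $S$ that agree with $\Sigma_*$ on $\mathcal V_{q-1}$. Then
$$S'=\{s\in\mathcal A',\ R\in\mathcal C'\}=\{\tilde s\in\tilde{\mathcal A}',\ \tilde R\in\tilde{\mathcal C}'\}$$
for suitable sets. The eigenvalue bound makes $\mathcal C'$ compact.

The open set $\Omega'=\{s\in\operatorname{int}\mathcal A',\ \tilde s\in\operatorname{int}\tilde{\mathcal A}'\}$ contains $\Sigma_*|_V$. A rescaling in either basis that stays within $\Omega'$ preserves membership in $S'$. By Lemma B.2(c), $S'\cap\Omega'$ is therefore open in $\mathcal M$. In particular, $\mathcal C'$ has nonempty interior.

Let $i(k)$ be the first index $j$ with $B_{kj}\neq0$, and define
$$J(R)=\det\big(B_{kj}R_{i(k)j}\big)_{k,j=1}^m.$$
For $i<j$, the variable $R_{ij}$ occurs only in column $j$. Thus $J$ is affine in each coordinate of $R$, and hence harmonic. It is a nonzero polynomial, because it equals $\det B$ when all $R_{ij}=1$.

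For fixed $R$, take $\sqrt{s_j}=t^{m+1-j}$ and let $t\to\infty$. Then
$$\frac{\partial\sqrt{\tilde s_k}}{\partial\sqrt{s_j}}=B_{kj}\frac{\Sigma(b_k,e_j)}{\sqrt{\tilde s_ks_j}}\longrightarrow\operatorname{sign}(B_{k,i(k)})\,B_{kj}R_{i(k)j}.$$
Suppose that $R\in\mathcal C'$ and $J(R)\neq0$. The analytic map $s\mapsto\tilde s(s,R)$ then has a Jacobian that is not identically zero, so it is a local diffeomorphism at some $s\in\operatorname{int}\mathcal A'$. It maps $\mathcal A'$ into $\tilde{\mathcal A}'$, so the image of this point is interior to $\tilde{\mathcal A}'$. Thus $(s,R)\in S'\cap\Omega'$, and $R$ is interior to $\mathcal C'$.

It follows that $J$ vanishes on the boundary of $\mathcal C'$. This compact set lies in an affine space of positive dimension, since the block is nontrivial. By the maximum principle, $J$ vanishes on all of $\mathcal C'$. Since $\mathcal C'$ has interior, $J$ is identically zero, a contradiction. So all blocks are trivial, and $B$ is monomial. ∎

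### B.6 Proof of Theorem 4.1

For a law $\lambda$ on positive definite matrices $S$, let $\mathcal L(W,\lambda)$ be the population criterion between the log-variances and the correlations of $WSW^\top$. The objective in (2) is $\mathcal L(W,\hat\lambda)$, where $\hat\lambda$ is the empirical law of the $\hat S^\tau$.

The function $\mathcal L$ is the integral against $\lambda^{\otimes4}$ of a bounded function that is jointly continuous in $W$ and four matrices. It is therefore jointly continuous in $(W,\lambda)$ for the weak topology. By Chebyshev's inequality and consistency of the $\hat S^\tau$, the law $\hat\lambda$ converges weakly in probability to the law $\lambda_0$ of $A\Sigma A^\top$. Since $\mathcal W$ is compact, the objective converges to $\mathcal L(\cdot,\lambda_0)$ uniformly in probability.

With Gaussian kernels, $\mathcal L$ is a Gaussian-weighted squared $L^2$ distance between the joint characteristic function and the product of the marginal ones. So $\mathcal L(W,\lambda_0)=0$ exactly when the variances and correlations of $(WA)\Sigma(WA)^\top$ are independent. Since $s$ and $R$ are independent and have densities, $\Sigma$ has a density, and so these variances have a density for every invertible $W$.

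The zeros of $\mathcal L(\cdot,\lambda_0)$ are therefore the $W$ for which $WA$ is admissible. By identifiability, they form the set $\mathcal W_0$. By compactness, $\mathcal L(\cdot,\lambda_0)$ is bounded away from zero outside any neighborhood of $\mathcal W_0$. Uniform convergence now gives the claim. ∎
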